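# Learning Plane and Planar Graph Patterns with Optimal Sample Size, or Faster than Exhaustive Search

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fannes and Ramon showed that plane and planar patterns with at most $s$ vertices are PAC learnable. Their learner searches up to $472^s$ candidates, and they give a sample size of about $4.44\,s/\epsilon$. We determine the optimal sample size, including its leading constant. For plane examples of superlinear but subexponential size it is $(1+o(1))s/\epsilon$. A learner that outputs a single pattern can run in time about $4^s$ for plane graphs and $\gamma^s$ for planar graphs, where $\gamma\approx27$. We prove that both bases are optimal under the randomized Strong Exponential Time Hypothesis. Our main result is that both can be beaten with majority votes as hypotheses: under every distribution, time $2.83^s$ and $13^s$ suffice, up to polynomial factors.

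**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**Keywords:** PAC Learning, Plane and Planar Graphs, Sample Complexity, Exponential Algorithms

## 1. INTRODUCTION

A segmented image or a road map is naturally described by a graph drawn in the plane, and an object in it by a small subgraph. Recognizing the object from labeled scenes then amounts to learning an unknown pattern.

Fannes and Ramon [13] introduced this problem in the PAC model. They proved that patterns with at most $s$ vertices can be learned from a sample linear in $s$, and efficiently when $s$ is constant. They also showed that finding a consistent plane pattern of unbounded size is NP-complete. Since patterns in applications have dozens of vertices, the dependence on $s$ matters.

Work on subgraph isomorphism has reduced the cost of testing one planar pattern, to $2^{O(s)}n$ [11] and to $2^{O(s/\log s)}n^{O(1)}$ [4, 14]. It does not reduce the number of patterns to be tested. Parameterized learning theory [6] asks which problems are fixed-parameter tractable, and the general theory of sample complexity [12, 16] gives bounds up to constant factors. We know of no earlier work that determines the leading constant for these classes, or that learns them faster than a search through the candidate patterns.

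We make three contributions: the asymptotically exact sample size, the conditionally optimal base for learners that output a pattern, and a learner with a smaller base. The table omits polynomial and $2^{o(s)}$ factors in running times. Corollary 1 gives the conditions for its second row.

| | plane | planar |
|---|---|---|
| sample size given in [13] | $4.44\,s/\epsilon$ | $4.44\,s/\epsilon$ |
| optimal sample size (Corollary 1) | $\sim s/\epsilon$ | $\sim s\log_2\gamma/(2\epsilon)\approx2.4\,s/\epsilon$ |
| bound on the search in [13] | $472^s$ | $472^s$ |
| time to output a pattern (Theorems 4 and 6) | $4^s$ | $\gamma^s\approx27^s$ |
| time to output a vote (Theorem 7) | $2.83^s$ | $13^s$ |

Section 2 fixes the definitions. Section 3 gives the sample bound and the learners that output a pattern, and Section 4 proves the matching lower bounds. Section 5 constructs the faster learner. Section 6 discusses what remains open.

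## 2. PRELIMINARIES

We write $\log$ for $\log_2$. The parameters $\eta,\zeta,\kappa,\xi$ are small positive constants.

### 2.1 Graph Theory

**Patterns and occurrences.** As in [13], patterns and examples are simple and 2-connected. Patterns have at most $s$ vertices, and examples at most $n$. In the *planar setting*, an occurrence of $H$ in $G$ is an isomorphism from $H$ to a subgraph of $G$. In the *plane setting* [10, 13], it is an injection $V(H)\to V(G)$ that maps the counterclockwise boundary of each bounded face of $H$ onto that of a bounded face of $G$. The image faces then tile a closed disc. A *dart* is a directed edge. The image of a face is determined by the image of one of its darts, and it determines the images of the adjacent faces.

**Counting.** Let $N_s$ be the number of non-isomorphic patterns. In both settings $N_s=2^{\Theta(s)}$ (see [1, 28]). The number of 2-connected planar graphs on $r$ vertices is $\gamma^{r+o(r)}$ for a constant $\gamma\approx27$ [27], and $26<\gamma<30.07$ by [1, 5]. These graphs can be listed in time $\gamma^{r+o(r)}$, by adding ears to cycles and removing duplicates through canonical forms [17].

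*In the plane setting we put $\gamma=4$.* Statements that do not name a setting apply to both.

**Structure.** We use two classical facts.

- A planar graph on $t$ vertices has a set of $O(\sqrt{t/\beta})$ vertices whose removal leaves components of size at most $\beta t$ [21].
- Call an edge of a 2-connected graph critical if deleting it destroys 2-connectivity. Every cycle of critical edges contains a vertex of degree 2 [23].

We also use the following result. See [9] for tree decompositions.

**Theorem 1** ([14, Theorem 1 and Corollary 5]). *Given a planar graph $G$, one can sample in polynomial time a set $A\subseteq V(G)$ such that $G[A]$ has treewidth $O(\sqrt s\log s)$, and each connected subgraph with at most $s$ vertices lies in $G[A]$ with probability at least $2^{-O(\sqrt s\log^2s)}n^{-O(1)}$. Whether a connected graph with at most $s$ vertices is subgraph isomorphic to $G$ can be decided in randomized time $2^{O(s/\log s)}n^{O(1)}$.*

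### 2.2 Computational Learning Theory

An example is positive if the unknown pattern occurs in it. A learner receives $s$, $n$, parameters $\epsilon,\delta\in(0,\frac12)$, and independent labeled examples from an arbitrary distribution. It may be randomized. With probability at least $1-\delta$ it must output a Boolean hypothesis of error at most $\epsilon$. It is *proper* if the hypothesis is a single pattern or the constant 0. We write $\mathrm{poly}$ for a polynomial in $n$, $1/\epsilon$ and $1/\delta$.

**Theorem 2** ([3]). *Let $\mathcal H$ be a finite class. With probability at least $1-\delta$, every member consistent with $m\ge\epsilon^{-1}\ln(|\mathcal H|/\delta)$ random examples has error at most $\epsilon$.*

The *randomized Strong Exponential Time Hypothesis* (SETH) states that for each $\zeta>0$ there is a $q$ such that $q$-SAT on $\nu$ variables has no bounded-error algorithm running in time $O(2^{(1-\zeta)\nu})$. We write $\omega$ for the exponent of matrix multiplication. Recent work gives $\omega\le9/4$ [24, 25].

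## 3. LEARNING FROM FEW EXAMPLES

Fannes and Ramon suggest searching the subgraphs of a positive example. We first quantify what this saves.

Divide each bounded face of a plane graph into triangles by auxiliary diagonals. Two triangles are adjacent if they share a side. For a set $P$ of triangles, let $\|P\|$ be $|P|$ plus the number of sides that belong to exactly one triangle of $P$.

**Lemma 1.** *At most $(2n)^k2^\ell$ nonempty sets $P$ have at most $k$ components and $\|P\|\le\ell$. They can be listed within this bound times a polynomial. An occurrence covers a connected set with $\|P\|\le2s-2$. Hence at most $n4^s$ patterns occur in one plane example.*

*Proof.* Suppose a disc with $v$ vertices and $e$ edges consists of $t$ triangles and has $\beta$ boundary sides. Then $v-e+t=1$ and $2e=3t+\beta$, so $t+\beta=2v-2$. This proves the claim about occurrences, and shows that the example has fewer than $2n$ triangles.

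To describe $P$, name $k$ of its triangles, including one from each component, and run a breadth-first search inside $P$. Whenever the search meets an undecided triangle, record whether it belongs to $P$. Charge a positive answer to that triangle, and a negative answer to the side through which it was met. At most $\|P\|$ bits are recorded. □

Put $K=N_s$ in the planar setting and $K=\min(N_s,n4^s)$ in the plane setting. The next proof combines randomized halving [8] with an online-to-batch conversion in the style of [22].

**Theorem 3.** *For every $\eta>0$, patterns can be learned from*
$$\frac{(\frac12+\eta)\log K+O_\eta(\log(1/\delta))}{\epsilon}$$
*examples.*

*Proof.* Process examples $x_1,\dots,x_m$ in order, using predictors $g_t$ with values in $[0,1]$. Up to and including the first positive example, take $g_t=0$. After that, let $V_t$ be the set of patterns consistent with the examples before $x_t$, so that $|V_t|\le K$. If a fraction $p$ of $V_t$ occurs in $x$, let $g_t(x)$ be $\frac12+\frac{2p-1}{2\ln2}$, truncated to $[0,1]$.

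Let $\ell_t$ be the distance from $g_t(x_t)$ to the label, and let $q=|V_{t+1}|/|V_t|$. Then $\ell_t$ is the truncation of $\frac12-\frac{2q-1}{2\ln2}$. Since $\ln(2q)\le2q-1$, we have $\ell_t\le\frac12\log(1/q)$. Thus $\sum_t\ell_t\le B:=1+\frac12\log K$.

Let $L_t$ be the expectation of $\ell_t$ given the past. By convexity, the conditional expectation of $e^{-\eta\ell_t}$ is at most $\exp(-(1-e^{-\eta})L_t)$. Hence $\exp\big((1-e^{-\eta})\sum L_t-\eta\sum\ell_t\big)$ has expectation at most 1. With probability at least $1-\delta/3$,
$$\sum_tL_t\le\frac{\eta B+\ln(3/\delta)}{1-e^{-\eta}}\le(1+\eta)B+O_\eta(\log(1/\delta)).$$
Take the least $m$ for which the right side is at most $(1-2\eta)\epsilon m$.

For uniform $t\le m$ and $\theta\in[0,1]$, the hypothesis "$g_t(x)>\theta$" has expected error $\sum L_t/m$. By Markov's inequality, its error is at most $(1-\eta)\epsilon$ with probability at least $\eta$. Among $\lceil\eta^{-1}\ln(3/\delta)\rceil$ independent draws, one is this good with probability at least $1-\delta/3$.

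Output the drawn hypothesis that does best on $O_\eta(\epsilon^{-1}\log(1/\delta))$ fresh examples. By Chernoff's bound, with probability at least $1-\delta/3$ the threshold $(1-\eta/2)\epsilon$ separates the empirical error of the good hypothesis from those of all drawn hypotheses of error above $\epsilon$. Rescaling $\eta$ finishes the proof. □

**Theorem 4.** *There is a proper learner with running time $\gamma^{s+o(s)}\,\mathrm{poly}$.*

*Proof.* By Theorem 2 it suffices to be consistent with $O((s+\log(1/\delta))/\epsilon)$ examples. If none is positive, output 0. In the plane setting, test the patterns that Lemma 1 lists for one positive example. In the planar setting, test all patterns by Theorem 1, repeating each test until its error probability is negligible. □

## 4. LIMITS ON LEARNING PLANE AND PLANAR GRAPH CONCEPTS

The hardness proof of [13] writes bits on the sides of a polygon and joins several polygons to express a disjunction. We follow this plan, but store almost $\log\gamma$ bits per vertex.

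**Lemma 2.** *From examples $G_1,\dots,G_t$ one can build an example, their* union, *in which a pattern occurs if and only if it occurs in some $G_i$. It has $O(s+st+\sum|V(G_i)|)$ vertices.*

*Proof.* For $t=0$ take a cycle of length $s+1$. In the plane setting, glue each $G_i$ along an outer edge to its own side of an $(s+t)$-gon. The new face is too long to be used, so an occurrence stays in one $G_i$.

In the planar setting, choose an edge $x_iy_i$ in each $G_i$. Join $y_i$ to $x_{i+1}$, cyclically, by a path with $s$ inner vertices. An occurrence has minimum degree at least 2, so it cannot use an edge of such a path without using the whole path. □

**Lemma 3.** *For every $\zeta>0$ there are arbitrarily large constants $b,r$ with $b\ge(1-\zeta)r\log\gamma$ and the following property. Let $s$ be large, $k=\lfloor(s-4)/r\rfloor$ and $\Sigma=\{0,1\}^b$. There are patterns $H_z$ for $z\in\Sigma^k$, examples $G_{j,a}$ for $j\le k$ and $a\in\Sigma$, and a list $\mathcal N$ of examples, such that:*

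*(a) $H_z$ occurs in $G_{j,a}$ if and only if $z_j=a$, and it occurs in no member of $\mathcal N$;*

*(b) a pattern that occurs in no member of $\mathcal N$ occurs, for each $j$, in at most one $G_{j,a}$.*

*The examples have $O(s)$ vertices each and can all be built in time polynomial in $s$.*

*Proof. Plane setting.* A binary tree, with left and right children distinguished, describes a polygon made of triangles. The root triangle is glued to a given side, and the children of a triangle are glued to its other two sides.

Let $P(T_1,\dots,T_k)$ consist of a central face with sides $0,\dots,k$, with $T_j$ glued to side $j$ and nothing glued to side 0. Suppose all trees are nonempty. An occurrence of $P(T_1,\dots,T_k)$ in $P(U_1,\dots,U_k)$ must match the central faces and their bare sides. It therefore exists exactly when each $T_j$ is a rooted subtree of $U_j$.

There are $4^{r-o(r)}$ binary trees with $r-1$ nodes. Choose distinct ones $T^a$, $a\in\Sigma$, with $b$ as large as possible. Let $F$ be the complete binary tree with $r$ levels. Put $H_z=P(T^{z_1},\dots,T^{z_k})$, which has $kr+1$ vertices. Let $G_{j,a}$ have $T^a$ in position $j$ and $F$ elsewhere. The members of $\mathcal N$ have any tree with $r-2$ nodes in any one position and $F$ elsewhere. Then (a) holds.

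For (b), consider an occurrence in $G_{j,a}$. If it misses the central face, it lies within one tree, and the pattern occurs in a member of $\mathcal N$. Otherwise the pattern is $P(T_1,\dots,T_k)$ with all $T_i\subseteq F$ and $T_j\subseteq T^a$. To avoid $\mathcal N$, every $T_i$ must have at least $r-1$ nodes. So $T_j=T^a$, and the pattern occurs in no other $G_{j,a'}$.

*Planar setting.* Take a wheel with rim $v_1\dots v_k$. In each of the triangles at $v_1v_2$, $v_2v_3$ and $v_4v_5$, insert a vertex adjacent to the three corners. The resulting graph $S$ is 3-connected. An automorphism fixes the hub and preserves the rim, which is the only induced cycle longer than 3 that avoids the hub. The three marked edges are spaced at the distinct distances $1,2,k-3$, so the automorphism is the identity.

Choose non-isomorphic 2-connected planar graphs $B_a$, $a\in\Sigma$, with $r$ vertices and equally many edges. We can have $2^b=\gamma^{r-o(r)}$. To *attach* $B_a$ at $j$, identify a fixed dart of $B_a$ with $v_jv_{j+1}$. Write $S_{j,a}$ for $S$ with only this graph attached.

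In $H_z$ we attach $B_{z_j}$ at each $j$. In $G_{j,a}$ we attach $B_a$ at $j$ and all $2^b$ graphs at every other position. The members of $\mathcal N$ arise from some $G_{j,a}$ by subdividing one edge of $S_{j,a}$ with $s$ vertices. No occurrence can use the subdivided edge.

Consider an embedding of $S_{j,a'}$ in $G_{j,a}$. Since $S$ is 3-connected and has more than $r$ vertices, its image contains no inner vertex of an attached graph. So the embedding is the identity on $S$. Each component of $B_{a'}-\{v_j,v_{j+1}\}$ is adjacent to both $v_j$ and $v_{j+1}$, and must therefore map into $B_a$. Comparing the numbers of vertices and edges, we get $a'=a$, and every edge of $S_{j,a}$ is used. This proves (a).

If a pattern occurs in $G_{j,a}$ but in no member of $\mathcal N$, its occurrence contains $S_{j,a}$. The preceding paragraph then gives (b). □

The next proof makes informative examples rare, as in [12]. It also arranges that they are almost useless until they nearly determine a block $z_j$.

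**Theorem 5.** *For every $\eta>0$ there is a $C$ such that, if $s\ge C$, $n\ge Cs$ and $\epsilon\le\frac12-\eta$, every learner needs at least $(\frac12-\eta)s\log\gamma/\epsilon$ examples. If $n$ is unrestricted, $s\log\gamma$ can be replaced by $\log N_s$.*

*Proof.* Apply Lemma 3 with a small $\zeta\le\eta$, and put $\alpha=2\epsilon(1+\zeta)\le1$. The target is $H_z$ for uniform $z$. With probability $1-\alpha$, the example is a cycle of length $s+1$. Otherwise choose $j\le k$ and $R\subseteq\Sigma$ uniformly, and take the union of the $G_{j,a}$ with $a\in R$. This example has $O(s)$ vertices and is positive exactly when $z_j\in R$. We reveal $(j,R)$ to the learner.

Suppose $m\le(1-\zeta)kb/\alpha$. By Chebyshev's inequality, except with probability $4/(\zeta^2b)$, at most $(1-\zeta/2)b$ examples have a given index $j$. Their sets $R$ divide $\Sigma$ into at most $2^{(1-\zeta/2)b}$ cells. The cell $V_j$ containing $z_j$ then has fewer than $2^{\zeta b/4}$ elements with probability at most $2^{-\zeta b/4}$. Given the labeled sample, $z_j$ is uniform on $V_j$.

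View the hypothesis, on examples of index $j$, as a $\pm1$-valued function of $R$. Let $\rho_{j,a}$ be its correlation with the $\pm1$-valued indicator of $a\in R$. These indicators are orthonormal, so $\sum_a\rho_{j,a}^2\le1$. Hence the mean of $|\rho_{j,a}|$ over $a\in V_j$ is at most $|V_j|^{-1/2}$. For large $b$,
$$\mathbb E|\rho_{j,z_j}|\le\frac4{\zeta^2b}+2^{-\zeta b/4}+2^{-\zeta b/8}\le\frac\zeta4 .$$
With probability at least $\frac12$, the average of $|\rho_{j,z_j}|$ over $j$ is at most $\zeta/2$. The error is then at least $\frac\alpha2(1-\zeta/2)>\epsilon$, so the learner fails on some target. Since $kb\ge(1-\zeta)(s-r-4)\log\gamma$, the first claim follows.

For unrestricted $n$, choose $2^b\ge N_s/(6s^2)$ patterns $H_a$ with the same numbers of vertices and edges. None occurs in another. Repeat the argument with $k=1$ and $G_{1,a}=H_a$. □

**Corollary 1.** *Let $s\to\infty$ with $\epsilon\le0.49$, $\log(1/\delta)=o(s)$ and $n/s\to\infty$. The optimal sample size is*

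- *$(1+o(1))\,s\log\gamma/(2\epsilon)$ in the planar setting;*
- *$(1+o(1))\,s/\epsilon$ in the plane setting, if $\log n=o(s)$;*
- *$(1+o(1))\log N_s/(2\epsilon)$ in the plane setting, if $n$ is unrestricted.*

*Proof.* Combine Theorems 3 and 5. □

**Theorem 6.** *Under SETH, no proper learner runs in time $\gamma^{(1-\eta)s}\,\mathrm{poly}$ for any $\eta>0$.*

*Proof.* Apply Lemma 3 with $\zeta=\eta/2$. Divide the $\nu$ variables of a $q$-SAT formula into $k=\lceil\nu/b\rceil$ blocks of $b$ variables, padding the last, and put $s=kr+4$. For each clause, create a positive example: the union of all $G_{j,a}$ such that assigning $a$ to block $j$ satisfies the clause. Take $\mathcal N$ as the negative examples.

If $z$ satisfies the formula, then $H_z$ is consistent by (a). Conversely, given a consistent pattern, let $z_j$ be the value $a$ for which it occurs in $G_{j,a}$, or any value if there is none. This is well defined by (b), and $z$ satisfies every clause.

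As in [26], run the learner on the uniform distribution over these examples, with $\epsilon$ below the weight of one example and $\delta=\frac14$. Stop it at its time bound, and test its output for consistency in time $2^{o(s)}$. This decides satisfiability in time $2^{\nu(1-\eta)/(1-\eta/2)+o(\nu)}$ for every $q$, contradicting SETH. □

## 5. LEARNING FASTER THAN EXHAUSTIVE SEARCH

We cut the pattern into two halves, each drawn from a list of about $\gamma^{s/2}$ candidates. The halves must fit together in an example without overlapping. Our task is to express this condition by quantities computed for each half separately.

**Definition 1.** A *factorization* of size $M$ is a randomized procedure that maps an example $x$ to vectors $u(x),v(x)\in\{-1,0,1\}^M$ in time $O(M^{4/3})$. It has *margin* $\mu$ for a pattern if there are a nonempty set $\Pi$ of index pairs and a number $\vartheta\in[-1,1]$ such that
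$$\frac1{|\Pi|}\sum_{(a,b)\in\Pi}\mathbb E[u_a(x)v_b(x)]$$
is at least $\vartheta+\mu$ on all positive examples and at most $\vartheta-\mu$ on all negative ones. The learner need not know $\Pi$ or $\vartheta$.

### Learning from a factorization

The next lemma combines two known tools: boosting [15], and the correlation search of G. Valiant [29] as accelerated by Karppa, Kaski and Kohonen [19]. We include a proof because we cannot bound the number of weakly correlated pairs.

**Lemma 4.** *For every $\eta>0$ there is a $\kappa>0$ such that the following holds for large $M$. If $1/\mu,n,1/\epsilon,1/\delta\le M^\kappa$, then a factorization of size $M$ and margin $\mu$ allows the pattern to be learned from $O(M^\eta)$ examples in time $O(M^{2\omega/3+\eta})$. The hypothesis can be evaluated within the same time.*

*Proof.* Let $p$ be a large integer and $\kappa=1/p^2$. We may assume $\mu=M^{-\kappa}$. Put $\tau=1/\lceil\mu^{-2}M^{1/(6p)}\rceil$ and write labels as $y=\pm1$. Call a probability negligible if it is $\exp(-\Omega(M^\kappa))$. Polynomially many such probabilities sum to less than $\delta/2$.

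*Fixing the features.* Draw $\lceil M^{6\kappa}\rceil$ random seeds for the procedure, and let $f_{ab}(x)$ be the average of $u_a(x)v_b(x)$ over these seeds. There are $2^{O(n\log n)}$ encodings of examples. By Hoeffding's inequality, except with negligible probability, the margin for the $f_{ab}$ is at least $\mu/2$ on all of them.

Append a coordinate 1 to both vectors, and then append $-u$ to $u$. The family $\{f_{ab}\}$ now contains the constants $\pm1$ and is closed under negation. Averaging the margin inequality shows that, under every distribution, some $f_{ab}$ has $\mathbb E[yf_{ab}]\ge\mu/4$.

*Finding a correlated feature.* Given a weighted sample whose vectors have been computed for all seeds, we find a feature with $\mathbb E[yf]\ge\tau$. Draw $d=\lceil\tau^{-2}M^\kappa\rceil$ pairs consisting of an example, chosen by weight, and a seed. Collect the values $yu_a$ and $v_b$ in vectors $U_a,V_b$ of length $d$. Except with negligible probability, every $\theta_{ab}=\langle U_a,V_b\rangle/d$ is within $\tau$ of $\mathbb E[yf_{ab}]$. So some $\theta_{ab}$ is at least $\mu/5$, and it suffices to find a pair with $|\theta_{ab}|\ge2\tau$.

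Divide the indices into $O(M^{2/3})$ groups of size at most $g=\lceil M^{1/3}\rceil$. Choose independent uniform signs $\sigma_a,\sigma'_b$. For groups $I,J$, put
$$Z_{IJ}=\sum_{a\in I,\,b\in J}\sigma_a\sigma'_b\,\theta_{ab}^{2p}.$$
Suppose all $|\theta_{ab}|$ in $I\times J$ are below $2\tau$. Apply Hoeffding's inequality first to the sums over $b$ and then to the sum over $a$. Except with negligible probability,
$$|Z_{IJ}|\le M^\kappa g(2\tau)^{2p}=O(\mu^{4p-1})<(\mu/5)^{2p}.$$
Suppose instead that $\theta_{ab}\ge\mu/5$ for some $(a,b)\in I\times J$. The average of $\sigma_a\sigma'_bZ_{IJ}$ over these two signs is $\theta_{ab}^{2p}$. Hence $|Z_{IJ}|\ge(\mu/5)^{2p}$ with probability at least $\frac14$.

We therefore inspect, in time $O(g^2d)$, the two groups with the largest $|Z_{IJ}|$. After $\lceil M^\kappa\rceil$ repetitions, the probability of having found no suitable pair is negligible.

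To compute the scores, note that $d^{2p}Z_{IJ}$ is the entrywise inner product of the matrix $\sum_{a\in I}\sigma_aU_a^{\otimes p}(U_a^{\otimes p})^{\mathsf T}$ with the corresponding matrix for $J$. Each such matrix is a product of a $d^p\times g$ and a $g\times d^p$ matrix, and $d^p=O(M^{1/3+5/p})$. Together these products cost $M^{2/3+\omega/3+O(1/p)}$. One further product, with all dimensions at most $M^{2/3+O(1/p)}$, gives all the inner products. Since $\omega\ge2$, the total is $M^{2\omega/3+O(1/p)}$.

*Boosting.* Draw $m=\lceil\tau^{-2}M^{2\kappa}\rceil$ examples, each of weight 1. In each round, find a feature $f$ as above and multiply the weight of $(x,y)$ by $1-\tau yf(x)/2$. After $T$ rounds the total weight is at most $me^{-T\tau^2/2}$. Since $\ln(1-t)\ge-t-t^2$ for $|t|\le\frac12$, an example with $y\sum f(x)\le0$ has weight at least $e^{-T\tau^2/4}$. For $T=\lceil4\tau^{-2}\ln m\rceil+1$, the sign of $\sum f$ is therefore consistent with the sample.

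Given the seeds, this hypothesis comes from a class of size $M^{O(T)}$, so Theorem 2 applies with confidence $\delta/2$. Finally, $m$, $T$ and the number of seeds are all $M^{O(1/p)}$. □

Both factorizations use the following standard fact to balance the halves.

**Lemma 5.** *Let a tree have nonnegative node weights of total at most $W$, and let $k\ge1$. There are a nonempty set $Z$ of at most $k$ nodes and a 2-coloring of the components left by deleting $Z$, such that each color has weight at most $(\frac12+\frac1k)W$.*

*Proof.* Root the tree. Repeatedly take a lowest node whose remaining subtree weighs more than $W/k$, put it in $Z$, and discard that subtree. This happens fewer than $k$ times. Add the root to $Z$. Each component now weighs at most $W/k$. Give each in turn the currently lighter color. □

### Factorizing plane patterns

The halves of a plane pattern may run alongside each other and collide at any of linearly many places. We detect collisions with a polynomial of the type used in [7, 18], and sum over positions as in [20]. Let $\|Q\|_1$ be the sum of the absolute values of the coefficients of $Q$. Put $\lambda=1-\frac1{4s}$ and $y_z=\lambda^{2(s-z)}$.

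**Lemma 6.** *For every $\zeta>0$ there is a $\kappa>0$ such that, for large $s$, one can compute in polynomial time a rational polynomial $Q$ with $\|Q\|_1\le2^{\zeta s}$, $Q(y_0)=1$, and $|Q(y_z)|\le2^{-\kappa s}$ for $z=1,\dots,s$.*

*Proof.* We have $\frac12\le y_0<\dots<y_s=1$ and $y_z-y_0\ge z/(4s)$. Let $\ell=\lceil\kappa s\rceil$, let $T_d$ be the Chebyshev polynomial of degree $d$, and put
$$Q(y)=\frac{T_d(1+y_\ell-y)}{T_d(1+y_\ell-y_0)}\prod_{z=1}^{\ell}\frac{y_z-y}{y_z-y_0}.$$
The product vanishes at $y_1,\dots,y_\ell$. Its norm, and hence its absolute value on $[0,1]$, is at most $\Lambda=(8s)^\ell/\ell!=2^{O(\kappa\log(1/\kappa))s}$.

On $[y_\ell,1]$ the Chebyshev numerator is at most 1 in absolute value. Since $T_d(1+x)\ge\frac12(1+\sqrt{2x})^d$, some $d=O(\sqrt\kappa\log(1/\kappa)s)$ makes the denominator at least $\Lambda2^{\kappa s}$. Finally, $\|T_d\|_1\le3^d$ gives $\|Q\|_1\le\Lambda9^d$, which is at most $2^{\zeta s}$ for small $\kappa$. □

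**Lemma 7.** *For every $\zeta>0$ there is a $\xi>0$ such that the following holds in the plane setting, for large $s$ and $n\le2^{\xi s}$. From any positive example $G_0$ one obtains a factorization of size $\lceil4^{(1/2+\zeta)s}\rceil$ and margin $2^{-\zeta s}$.*

*Proof.* Let $k$ be a large constant, and divide the faces of $G_0$ into triangles. For a set $P$ of triangles, let $V(P)$ be its vertex set and $W(P)$ the vertex set of the faces that contain its triangles. We say that $P$ *meets* these faces. A *half* is a pair $(P,S)$, where $P$ is nonempty with at most $k$ components and
$$\|P\|\le(1+4/k)s,\qquad|W(P)|\le s,\qquad S\subseteq W(P),\qquad|S|\le6s/k.$$
By Lemma 1, the halves can be listed and number at most $(2n)^k2^{(1+O(k^{-1}\log k))s}$. This is within the stated size for large $k$ and small $\xi$. Unused coordinates are set to zero.

*Cutting the target.* Identify the target $H$ with an occurrence in $G_0$. Give each of its triangles weight 1 plus its number of sides on the outer boundary of $H$. The total weight is less than $2s$.

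The adjacency graph of these triangles is connected and planar, with degrees at most 3. By [21], it can be divided into connected clusters of weight at most $s/k^2$, with only $o(s)$ sides between different clusters. Call these the cut sides. Apply Lemma 5 to a spanning tree of the adjacency graph of the clusters. For $i=1,2$, let $P_i$ consist of the clusters in $Z$ and those of color $i$. Each component of $P_i$ contains a cluster of $Z$. The clusters in $Z$ weigh at most $s/k$ together, so $\|P_i\|\le(1+3/k)s+o(s)$.

Let $S$ consist of $V(P_1)\cap V(P_2)$ and two consecutive vertices of each face met by both $P_1$ and $P_2$. The triangles of $H$ around a vertex form a connected set. So a common vertex lies on a triangle in $Z$ or on a cut side. Likewise, a common face contains a triangle in $Z$ or has a cut side as a diagonal. Hence $|S|\le5s/k+o(s)$, and $(P_1,S)$ and $(P_2,S)$ are halves. Let $\Pi$ consist of this one pair.

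*The procedure.* For every component of every half, fix a dart on a face that it meets. Given an example $G$, pad its list of darts to length $6n$ with dummy entries. Choose $2k$ entries independently and uniformly, and call the result a *placement*. There are $L=(6n)^{2k}$ placements. Take $Q=\sum_jq_jy^j$ from Lemma 6 with $\zeta/2$, and make the following choices, shared by all halves:

- an exponent $j$, with probability $|q_j|/\|Q\|_1$;
- independent signs $\sigma_e$ of mean $\lambda^j$ for $e\in V(G)\cup D_1\cup D_2$, where $D_1,D_2$ are disjoint sets of $s$ new elements;
- independent uniform signs $\rho_{x,x'}$ for $x\in V(G_0)$ and $x'\in V(G)$.

To compute $u_{(P,S)}$, look for an injection $\phi:W(P)\to V(G)$ with two properties. It maps each face met by $P$ onto a bounded face, preserving orientation. It also maps the dart of the $i$th component to the $i$th entry of the placement. Propagation from face to face finds the only possible such map in polynomial time.

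If there is no such map, the coordinate is 0. Otherwise pad $\phi(V(P)\setminus S)$ to a set $X$ of size $s$ with elements of $D_1$, and put
$$u_{(P,S)}=\operatorname{sgn}(q_j)\prod_{x\in S}\rho_{x,\phi(x)}\prod_{e\in X}\sigma_e .$$
Define $v$ in the same way, using the last $k$ entries and $D_2$, and omitting $\operatorname{sgn}(q_j)$. Each coordinate takes time polynomial in $n$ and $s$.

*The margin.* Fix a placement and consider the pair in $\Pi$. The expected product is 0 unless both maps $\phi_1,\phi_2$ exist and agree on $S$. In that case let
$$z=|\phi_1(V(P_1)\setminus S)\cap\phi_2(V(P_2)\setminus S)|.$$
The two padded sets have a symmetric difference of size $2(s-z)$, so the expected product is $Q(y_z)/\|Q\|_1$. Call the placement *good* if the maps exist, agree on $S$, and have $z=0$.

An occurrence of $H$ in $G$ gives a good placement by restriction. Conversely, given a good placement, define $\phi=\phi_i$ on $V(P_i)\cup S$. This is a well-defined injection on $V(H)$. On a face met only by $P_i$, it equals $\phi_i$. On a face met by both, $\phi_1$ and $\phi_2$ agree on a dart, and hence on the whole face. So $\phi$ is an occurrence.

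For small $\xi$ we have $L2^{-\kappa s}\le\frac14$. Then $L\|Q\|_1$ times the expected product is within $\frac14$ of the number of good placements. The margin is at least $1/(4L\|Q\|_1)$, which exceeds $2^{-\zeta s}$ for small $\xi$. □

### Factorizing planar patterns

Occurrences of a planar pattern are not rigid, so we let the example determine the cut. A *split* of $H$ is a partition $V(H)=U_1\cup Y\cup U_2$, with no edges between $U_1$ and $U_2$, together with an ordering of $Y$. We require $|Y|\le h:=\lceil\sqrt s\log^2s\rceil$. Its *sides* are the graphs $H[U_i\cup Y]$, with $Y$ as an ordered list of roots. Part (a) below uses the idea from [4] of grouping small components by isomorphism type.

**Lemma 8.** *(a) The splits of a planar pattern give $2^{o(s)}$ pairs of sides, up to isomorphism of rooted graphs.*

*(b) Each side can be made into a 2-connected planar graph by adding at most $9h$ vertices and at most $9h$ edges.*

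*Proof.* (a) There are at most $(s+1)^h$ choices of $Y$. Fix one, and let $r=\lfloor(\log s)^{1/3}\rfloor$. At most $s/r$ components of $H-Y$ have more than $r$ vertices. If $t$ components have at least three neighbors in $Y$, contracting them gives a bipartite planar graph. So $3t\le2(t+h)$ and $t\le2h$. The components of these two kinds can be distributed in at most $2^{s/r+2h}$ ways.

The pairs that occur as neighborhoods of components form a planar graph on $Y$. So the remaining components have at most $4h+1$ different neighborhoods. Together with their edges to $Y$, they fall into at most $(4h+1)2^{O(r^2)}=s^{1/2+o(1)}$ isomorphism types. Only the number of components of each type in $U_1$ matters. This leaves $(s+1)^{s^{1/2+o(1)}}=2^{o(s)}$ choices.

(b) A side with fewer than three vertices extends to a triangle. Otherwise, consider the 2-connected planar supergraphs of $H[U_1\cup Y]$ in which no new edge meets $U_1$. The graph $H$ is one. Choose one with the fewest edges, and suppose it has $t$ new vertices and $e$ new edges.

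Every new edge is critical. Every new vertex has degree at least 3, since one of degree 2 could be deleted and its neighbors joined, if they are not already adjacent. By [23], every cycle of new edges therefore contains a vertex of $Y$ of degree 2. Deleting the at most $2h$ new edges at such vertices leaves a forest of new edges on at most $t+h$ vertices. Thus $e\le t+3h$. Together with $3t\le2e$, this gives $t\le6h$ and $e\le9h$. □

**Lemma 9.** *For every $\zeta>0$ there is a $\xi>0$ such that the following holds in the planar setting, for large $s$ and $n\le2^{\xi s}$. There is a factorization of size $M=\lceil\gamma^{(1/2+\zeta)s}\rceil$ with margin $2^{-\zeta s}$ for every pattern.*

*Proof.* Let $k$ be a large constant and $s'=(\frac12+\frac2k)s$. A *half* is obtained from a 2-connected planar graph with at most $s'$ vertices by deleting at most $9h$ edges and at most $9h$ vertices, and choosing an ordered list of at most $h$ roots. The list of halves has length $\gamma^{s'+o(s)}\le M$.

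*The procedure.* Given $G$, sample $A$ by Theorem 1. In time $2^{o(s)}n^{O(1)}$, compute a tree decomposition of $G[A]$ of width $O(\sqrt s\log s)$, with $O(n)$ nodes of degree at most 3 [9]. Choose $k$ nodes independently and uniformly, and let $X$ be the union of their bags. Then $|X|\le h$.

Deleting the chosen nodes leaves at most $3k$ components. Color them 1 or 2 at random. Let $A_i$ consist of the vertices of $A\setminus X$ whose bags have color $i$. Choose a uniform subset $Y\subseteq X$, ordered as in $G$.

Put $u_a=1$ if half $a$ embeds in $G[A_1\cup Y]$ with its roots mapped onto $Y$ in order, and $u_a=0$ otherwise. Define $v_b$ in the same way with $A_2$.

Each coordinate is computed by the usual dynamic program on the tree decomposition. A state records a partial map from the bag to the half, and the set of vertices of the half placed below the bag. There are $2^{s'+o(s)}$ states. Fast subset convolution [2] handles a join node within the same bound. Since $\gamma>8$, the total time $M2^{s'+o(s)}n^{O(1)}$ is $O(M^{4/3})$ for large $k$ and small $\xi$.

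*The margin.* Consider the splits of the target $H$ whose sides are both halves. Let $\Pi$ contain one index pair for each isomorphism class of their pairs of sides. By Lemma 8(a), $|\Pi|\le2^{o(s)}$. If $u_av_b=1$ for a pair in $\Pi$, the two embeddings combine into an occurrence, because $A_1$, $A_2$ and $Y$ are disjoint. So the average in Definition 1 is 0 on negative examples.

Now fix an occurrence in a positive example. It lies in $G[A]$ with probability at least $2^{-o(s)}n^{-O(1)}$. Assign each of its vertices to one node whose bag contains it, and apply Lemma 5 to the resulting weights. With probability at least $n^{-O(k)}2^{-h}$, the procedure chooses the nodes and colors given by that lemma, and $Y$ is the intersection of $X$ with the occurrence.

We then obtain a split whose sides have at most $(\frac12+\frac1k)s+h$ vertices. By Lemma 8(b), both are halves. So $u_av_b=1$ for some pair in $\Pi$. The margin is at least $2^{-o(s)}n^{-O(k)}$, which exceeds $2^{-\zeta s}$ for small $\xi$. □

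### The learner

**Theorem 7.** *For every $\eta>0$, plane and planar patterns with at most $s$ vertices are PAC learnable, under every distribution, in time*
$$\gamma^{(\omega/3+\eta)s}\,\mathrm{poly}(n,1/\epsilon,1/\delta).$$
*The hypothesis can be evaluated within the same bound. In particular, time $2.83^s\,\mathrm{poly}$ suffices in the plane setting and $13^s\,\mathrm{poly}$ in the planar setting.*

*Proof.* Take $\kappa$ from Lemma 4 with $\eta/2$, and put $\zeta=\min(\kappa,\eta/4)$. Take $\xi\le\kappa$ from Lemma 7 or Lemma 9. If $s$ is bounded, or if one of $n$, $1/\epsilon$, $2/\delta$ exceeds $2^{\xi s}$, the learner of Theorem 4 already runs in polynomial time.

Otherwise draw $\lceil\epsilon^{-1}\ln(2/\delta)\rceil$ examples, and output 0 if none is positive. If positive examples have probability more than $\epsilon$, this happens with probability at most $\delta/2$.

If one is positive, we have a factorization of size $M=\lceil\gamma^{(1/2+\zeta)s}\rceil\ge2^s$ and margin $2^{-\zeta s}\ge M^{-\kappa}$. Lemma 4, applied to fresh examples with confidence $\delta/2$, takes time $O(M^{2\omega/3+\eta/2})=O(\gamma^{(\omega/3+\eta)s})$. The numerical bounds follow from $\omega\le9/4$, since $4^{3/4}<2.83$ and $30.07^{3/4}<13$. □

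The older bound $\omega<2.376$ already gives the bases 3 and 15. With either bound, Theorem 6 shows that under SETH this learner is exponentially faster in $s$ than every proper learner.

## 6. DISCUSSION

We have determined the leading term of the sample size for both classes of [13] and, under SETH, the optimal base for proper learning. We have also shown that prediction is possible with a smaller base.

The two gains come from different learners. The learner of Theorem 7 uses up to $2^{O(\eta s)}\,\mathrm{poly}$ examples, and the degree of its polynomial factor grows as $\eta$ decreases. Its advantage is therefore asymptotic. We do not know whether a base below $\gamma$ is possible with $O(s/\epsilon)$ examples, or whether the exponent $\omega/3$ can be lowered. For plane graphs, the exact sample size also remains open when $\log n$ is a small constant multiple of $s$.

## 7. REFERENCES

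[1] E. Bender, Z. Gao, and N. Wormald. The number of labeled 2-connected planar graphs. *Electronic Journal of Combinatorics*, 9:R43, 2002.

[2] A. Björklund, T. Husfeldt, P. Kaski, and M. Koivisto. Fourier meets Möbius: fast subset convolution. In *STOC*, 2007.

[3] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Occam's razor. *Information Processing Letters*, 24, 1987.

[4] H. Bodlaender, J. Nederlof, and T. van der Zanden. Subexponential time algorithms for embedding $H$-minor free graphs. In *ICALP*, 2016.

[5] N. Bonichon, C. Gavoille, N. Hanusse, D. Poulalhon, and G. Schaeffer. Planar graphs, via well-orderly maps and trees. *Graphs and Combinatorics*, 22, 2006.

[6] C. Brand, R. Ganian, and K. Simonov. A parameterized theory of PAC learning. arXiv:2304.14058, 2023.

[7] H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka. Bounds for small-error and zero-error quantum algorithms. In *FOCS*, 1999.

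[8] N. Cesa-Bianchi, Y. Freund, D. Haussler, D. Helmbold, R. Schapire, and M. Warmuth. How to use expert advice. *Journal of the ACM*, 44, 1997.

[9] M. Cygan et al. *Parameterized Algorithms*. Springer, 2015.

[10] G. Damiand, C. de la Higuera, J.-C. Janodet, É. Samuel, and C. Solnon. A polynomial algorithm for submap isomorphism. In *Graph-Based Representations in Pattern Recognition*, 2009.

[11] F. Dorn. Planar subgraph isomorphism revisited. In *STACS*, 2010.

[12] A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82, 1989.

[13] T. Fannes and J. Ramon. Learning from plane graphs. Katholieke Universiteit Leuven.

[14] F. Fomin, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh. Subexponential parameterized algorithms for planar and apex-minor-free graphs via low treewidth pattern covering. arXiv:1604.05999, 2016.

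[15] Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55, 1997.

[16] S. Hanneke. The optimal sample complexity of PAC learning. *Journal of Machine Learning Research*, 17, 2016.

[17] J. Hopcroft and R. Tarjan. Isomorphism of planar graphs. In *Complexity of Computer Computations*, 1972.

[18] J. Kahn, N. Linial, and A. Samorodnitsky. Inclusion-exclusion: exact and approximate. *Combinatorica*, 16, 1996.

[19] M. Karppa, P. Kaski, and J. Kohonen. A faster subquadratic algorithm for finding outlier correlations. arXiv:1510.03895, 2015.

[20] A. Klivans and R. Servedio. Learning DNF in time $2^{\tilde O(n^{1/3})}$. *Journal of Computer and System Sciences*, 68, 2004.

[21] R. Lipton and R. Tarjan. Applications of a planar separator theorem. *SIAM Journal on Computing*, 9, 1980.

[22] N. Littlestone. From on-line to batch learning. In *COLT*, 1989.

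[23] W. Mader. Ecken vom Grad $n$ in minimalen $n$-fach zusammenhängenden Graphen. *Archiv der Mathematik*, 23, 1972.

[24] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

[25] R. Pass. Matrix multiplication from polynomial packings: a constructive and elementary proof of $\omega\le9/4$. arXiv:2610.28627, 2026.

[26] L. Pitt and L. Valiant. Computational limitations on learning from examples. *Journal of the ACM*, 35, 1988.

[27] B. Stufler. Asymptotic enumeration of unlabelled planar graphs. arXiv:2612.33692, 2026.

[28] W. Tutte. A census of planar maps. *Canadian Journal of Mathematics*, 15, 1963.

[29] G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *Journal of the ACM*, 62, 2015.
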